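# Nonlinear overrelaxation for mildly nonlinear equations with a Stieltjes matrix converges globally up to ω = 3/2, and in general no further

Claude

*Autonomous unpublished manuscript*

## Abstract

We study successive overrelaxation for the systems $Au+D\phi(u)=f$ obtained by discretizing mildly nonlinear elliptic equations. Here $A$ is symmetric positive definite, $D$ is positive diagonal, and $\phi$ is any continuous nondecreasing function. We treat both the classical method and a variant whose convergence was left open by Chan and Glowinski.

If $A$ is a Stieltjes matrix or is consistently ordered, both methods converge from every starting vector for $0<\omega\le 3/2$, and this constant is optimal. For each consistently ordered matrix whose Jacobi spectral radius $\rho$ is at least $7/10$, we find the exact threshold in $\omega$. Above it, a smooth $\phi$ can produce an attracting cycle. For fixed $1\le\omega<3/2$ and $\rho$ close to $1$, the worst convergence factor on such a matrix is exactly that of the linear theory. No $\omega>1$ is safe for all symmetric positive definite matrices.

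## 1. - INTRODUCTION

This paper concerns the solution by overrelaxation of

$$Au+D\phi(u)=f,\qquad u\in\mathbb R^N, \tag{1.1}$$

under the following assumptions:

- $A$ is a symmetric positive definite matrix,
- $D$ is diagonal, with positive entries $d_i$,
- $\phi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, vanishes at $0$, and acts on each component.

For linear $\phi$, the Ostrowski-Reich theorem gives convergence for every relaxation parameter $\omega\in(0,2)$. We ask how much of this interval remains when $\phi$ is arbitrary. CHAN-GLOWINSKI [1, Sec. 4.5] consider two forms of the method in which the scalar equations are solved exactly. The first is the classical one and relaxes the unknowns. The second relaxes the residuals, and their Remark 4.7 leaves its convergence open.

Section 2 shows that the intermediate values of the first algorithm are iterates of the second, so that one analysis serves for both.

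Section 3 proves global convergence for every $\phi$ when $0<\omega\le3/2$, provided $A$ is a Stieltjes matrix (in any ordering) or is consistently ordered. It also estimates the speed of convergence when the Jacobi spectral radius $\rho$ is close to $1$. For piecewise linear finite elements on an arbitrary plane triangulation, with positive semidefinite element matrices, we obtain the range $0<\omega\le4/3$.

Section 4 constructs periodic orbits. For each consistently ordered matrix with $\rho\ge7/10$, the threshold between convergence for all $\phi$ and failure for some $\phi$ turns out to be

$$\omega_*(\rho)=\frac{6}{3-\rho+\sqrt{\rho^2+6\rho-3}}. \tag{1.2}$$

It decreases to $3/2$ as $\rho\to1$. In this limit, the best worst-case gain over Gauss-Seidel is exactly a factor $3$. Over all symmetric positive definite matrices of order $N$, the threshold exceeds $1$ only by a quantity of order $1/N$. Finally, on fine five-point grids with Young's optimal parameter, periodic orbits occur for suitable $f$ even when $\phi(t)=\operatorname{sgn}(t)|t|^\ell$, $\ell\neq1$. This is the nonlinearity tested by Chan and Glowinski.

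For M-matrices, global convergence is classical when $0<\omega\le1$; see BERS [1] and ORTEGA-RHEINBOLDT [1, Ch. 13]. The contraction argument of CHAZAN-MIRANKER [1] and MIELLOU [1] reaches $\omega<2/(1+\rho)$, a bound which tends to $1$ under mesh refinement. The conditions of SCHECHTER [1] involve bounds on $\phi'$, BREWSTER-KANNAN [1] let $\omega$ vary during the iteration, and ORTEGA-ROCKOFF [1] treat local convergence for smooth $\phi$. Bounds independent of $\phi$ are known for Schwarz methods (PARK [1]). We know of no earlier global convergence theorem for the two algorithms with a fixed $\omega>1$ independent of both the mesh and $\phi$.

Our tools come from the stability theory of feedback systems. Lemma 3.1 is the multiplier inequality of O'SHEA-YOUNIS [1], WILLEMS-BROCKETT [1] and ZAMES-FALB [1], in the weighted form of FREEMAN [1]. Lemma 3.2 uses the continuation argument of MEGRETSKI-RANTZER [1]. LESSARD-RECHT-PACKARD [1] applied such tools to optimization and found a three-cycle of the heavy-ball method. Cycles built from roots of unity appear in SEILER-CARRASCO [1] and GOUJAUD-TAYLOR-DIEULEVEUT [1]. We prove the versions that we need. For the linear theory we refer to YOUNG [1].

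## 2. - TWO OVERRELAXATION ALGORITHMS

### 2.1. Formulation of the problem

System (1.1) is the Euler equation of a strictly convex coercive functional, so it has a unique solution $u$. Throughout the paper

$$0<\omega<2,\qquad \beta=\omega-1,\qquad G_i(t)=a_{ii}t+d_i\phi(t).$$

Each $G_i$ is an increasing homeomorphism of $\mathbb R$. Given $u^0$, the algorithms treat $i=1,\dots,N$ in turn.

**Algorithm 1 :**

$$G_i(\bar u_i^{n+1})=f_i-\sum_{j<i}a_{ij}u_j^{n+1}-\sum_{j>i}a_{ij}u_j^n, \tag{2.1}$$

$$u_i^{n+1}+\beta u_i^n=\omega\,\bar u_i^{n+1}. \tag{2.2}$$

**Algorithm 2 :**

$$G_i(u_i^{n+1})+\beta G_i(u_i^n)=\omega\Big(f_i-\sum_{j<i}a_{ij}u_j^{n+1}-\sum_{j>i}a_{ij}u_j^n\Big). \tag{2.3}$$

We call $\omega$ *robust for $A$* if both algorithms converge to $u$ for all $D,\phi,f,u^0$. We also put

$$R(A,\omega)=\sup\ \limsup_{n\to\infty}|u^n-u|^{1/n},$$

where the supremum is over the same data and both algorithms. If $R(A,\omega)<1$, then $\omega$ is robust. Norms are Euclidean, and $(a,b)=\sum a_i\overline{b_i}$.

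### 2.2. Relation between the two algorithms

**Proposition 2.1 :** (i) *The sequence $(\bar u^n)_{n\ge1}$ produced by Algorithm 1 satisfies (2.3).*

(ii) *Every periodic solution of (2.3) is the sequence $(\bar u^n)$ of a periodic orbit of Algorithm 1.*

**Proof :** (i) Add to (2.1) the same equation at the preceding step, multiplied by $\beta$. Then use (2.2) and $1+\beta=\omega$.

(ii) Let $(\bar u^n)$ be a periodic solution of (2.3). Since $|\beta|<1$, equation (2.2) has a unique solution $(u^n)$ with the same period. Let $r^{n+1}$ be the difference between the two sides of (2.1). The computation in (i) gives $r^{n+1}+\beta r^n=0$. As $r$ is periodic, it vanishes. ∎

**Remark 2.1 :** This agrees with Table 6.1 of CHAN-GLOWINSKI [1], where the two algorithms take 36 and 36 iterations in one test, and 48 and 47 in the other.

### 2.3. The error equation

Let $\Lambda$ be the diagonal of $A$, and write

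$$\Lambda^{-1/2}A\Lambda^{-1/2}=I-J,\qquad J=L+L^t,$$

with $L$ strictly lower triangular. The eigenvalues of $J$ are less than $1$. Its spectral radius is denoted by $\rho$.

For Algorithm 2, set

$$v_i^n=a_{ii}^{1/2}(u_i^n-u_i),\qquad w_i^n=a_{ii}^{-1/2}\big(G_i(u_i^n)-G_i(u_i)\big).$$

Then

$$w^{n+1}+\beta w^n=\omega(Lv^{n+1}+L^tv^n),\qquad v^n=P(w^n). \tag{2.4}$$

Here $P$ belongs to the class $\mathcal P$ of maps $P(w)=(P_i(w_i))_i$ whose components are nondecreasing, 1-Lipschitz and zero at $0$. We use two properties of this class.

(a) If $P\in\mathcal P$, then $\tau P\in\mathcal P$ for $0\le\tau\le1$, and $EPE^{-1}\in\mathcal P$ for every positive diagonal matrix $E$.

(b) For each $P\in\mathcal P$ there is a convex lower semicontinuous $\Phi:\mathbb R^N\to[0,\infty]$ with $\Phi(0)=0$ and $w-P(w)\in\partial\Phi(P(w))$ for all $w$.

Property (b) holds because $\{(P_i(t),t-P_i(t))\}$ is a maximal monotone graph in $\mathbb R^2$ through the origin, hence the graph of a subdifferential.

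Suppose that all solutions of (2.4), for all $P\in\mathcal P$, are $O(\lambda^n)$. Then Proposition 2.1 (i) and (2.2) give

$$R(A,\omega)\le\max(\lambda,|\beta|). \tag{2.5}$$

### 2.4. Two classes of matrices

Define the Hermitian matrices $H(\psi)=e^{i\psi}L+e^{-i\psi}L^t$, and put

$$\sigma=\max_\psi\|H(\psi)\|=2\max\{|(Ly,y)|:\ y\in\mathbb C^N,\ |y|=1\}.$$

The matrix $A$ is a *Stieltjes matrix* if $a_{ij}\le0$ for $i\ne j$. It is *consistently ordered* if there are integers $\gamma_i$ with $\gamma_i-\gamma_j=1$ whenever $i>j$ and $a_{ij}\ne0$. The five-point Laplacian, in the natural or the red-black ordering, has both properties.

**Proposition 2.2 :** *If $A$ is a Stieltjes matrix or is consistently ordered, then $\sigma=\rho<1$.*

**Proof :** In the first case the entries of $J$ are the moduli of those of $H(\psi)$, so $\|H(\psi)\|\le\|J\|=\rho$. By the Perron-Frobenius theorem $\rho$ is an eigenvalue of $J$. In the second case

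$$H(\psi)=E_\psi JE_\psi^{-1},\qquad E_\psi=\operatorname{diag}(e^{i\gamma_j\psi}). \tag{2.6}$$

Thus $\sigma=\rho$. Taking $\psi=\pi$ shows that the spectrum of $J$ is symmetric, so $\rho$ is again an eigenvalue. In both cases it follows that $\rho<1$. ∎

We recall Young's theorem. If $A$ is consistently ordered and $0<\omega\le\omega_b:=2/(1+\sqrt{1-\rho^2})$, then the linear method ($\phi=0$) has spectral radius

$$\lambda_Y(\omega,\rho)=\tfrac14\Big(\omega\rho+\sqrt{\omega^2\rho^2-4\beta}\Big)^2. \tag{2.7}$$

This decreases with $\omega$, and $\omega_b$ is the optimal parameter.

## 3. - CONVERGENCE RESULTS

### 3.1. Orientation

The linear part of (2.4) does not depend on $n$, so we may take a Fourier transform with respect to the iteration number. Convergence for all $P\in\mathcal P$ is thereby reduced to a trigonometric inequality, and then to the sign of a quartic polynomial.

### 3.2. A convergence criterion

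Let $0<\lambda\le1$. A trigonometric polynomial $M(\alpha)=b_0-\sum_{k\ne0}b_ke^{ik\alpha}$ is called *$\lambda$-admissible* if

$$b_k\ge0\ \text{ for all }k,\qquad \sum_{k\ne0}b_k\lambda^{-|k|}\le b_0 .$$

For a finitely supported sequence we write $\hat v(\alpha)=\sum_n v^nz^{-n}$, where $z=\lambda e^{i\alpha}$.

**Lemma 3.1 :** *Let $(w^n)_{n\in\mathbb Z}$ be finitely supported, $P\in\mathcal P$, $v^n=P(w^n)$ and $p^n=w^n-v^n$. If $M$ is $\lambda$-admissible, then*

$$\int_{-\pi}^{\pi}\operatorname{Re}\big[M\,(\hat p,\hat v)\big]\,d\alpha\ge0 .$$

**Proof :** Take $\Phi$ as in (b). Its conjugate $\Phi^*$ is also nonnegative and zero at $0$. We have $(p^n,v^m)\le\Phi^*(p^n)+\Phi(v^m)$, with equality when $m=n$. Put

$$X=\sum_n\lambda^{-2n}\Phi^*(p^n),\qquad Y=\sum_n\lambda^{-2n}\Phi(v^n).$$

Parseval's identity gives

$$\frac1{2\pi}\int_{-\pi}^{\pi} e^{ik\alpha}(\hat p,\hat v)\,d\alpha=\sum_n\lambda^{k-2n}(p^n,v^{n-k})\le\lambda^kX+\lambda^{-k}Y\le\lambda^{-|k|}(X+Y),$$

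with equality for $k=0$. The lemma follows from the conditions on the $b_k$. ∎

**Lemma 3.2 :** *Let $L_1,U_1$ be real matrices, with $L_1$ strictly lower triangular, and let $|\beta|<\lambda\le1$. Suppose that a $\lambda$-admissible $M$ and a number $\eta>0$ satisfy*

$$\operatorname{Re}\Big[M(\alpha)\Big(|y|^2-\frac{\omega\,((zL_1+U_1)y,y)}{z+\beta}\Big)\Big]\ge\eta|y|^2 \tag{3.1}$$

*for all $y\in\mathbb C^N$ and $z=\lambda e^{i\alpha}$. Then there are $C$ and $\lambda'<\lambda$, independent of $P\in\mathcal P$, such that every solution of*

$$w^{n}+\beta w^{n-1}=\omega(L_1v^{n}+U_1v^{n-1}),\qquad v^n=P(w^n), \tag{3.2}$$

*satisfies $|w^n|\le C\lambda'^{\,n}|w^0|$.*

**Proof :** (i) *An a priori estimate.* Fix $m$, and replace $w^n$ by $0$ for $n\notin[0,m]$. The truncated sequence satisfies (3.2) up to a residual $r^n$. This residual vanishes unless $n=0$ or $n=m+1$, and

$$|r^0|\le C|w^0|,\qquad |r^{m+1}|\le C|w^m|.$$

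Taking transforms, we get

$$\hat p+\hat v=\hat w=\frac{\omega(zL_1+U_1)\hat v+z\hat r}{z+\beta}.$$

Insert this expression for $\hat p$ in Lemma 3.1 and use (3.1). In $L^2(-\pi,\pi)$ we find $\eta\|\hat v\|^2\le C\|\hat r\|\,\|\hat v\|$, and hence $\|\hat w\|\le C\|\hat r\|$. Thus

$$\sum_{n=0}^m\lambda^{-2n}|w^n|^2\le K\big(|w^0|^2+\lambda^{-2m}|w^m|^2\big), \tag{3.3}$$

with $K$ independent of $m$ and $P$.

(ii) *Decay implies uniform decay.* Call $P$ *good* if $\lambda^{-n}w^n\to0$ for every $w^0$. For a good $P$ we may let $m\to\infty$ in (3.3). Starting from any index $j$, we obtain

$$\sum_{n\ge j}\lambda^{-2n}|w^n|^2\le K\lambda^{-2j}|w^j|^2 .$$

In particular $\lambda^{-2m}|w^m|^2\le K\lambda^{-2j}|w^j|^2$ for $0\le j\le m$. Summing over $j$ gives $(m+1)\lambda^{-2m}|w^m|^2\le K^2|w^0|^2$. Fix an integer $m\ge16K^2$. Every good $P$ then satisfies

$$|w^m|\le\tfrac14\lambda^m|w^0|,\qquad |w^n|\le\sqrt K\,\lambda^n|w^0|\quad(n\ge0). \tag{3.4}$$

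These bounds imply the conclusion for good maps.

(iii) *Every $P$ is good.* Let $w^n(\tau)$ be the solution for the map $\tau P$, with $w^0$ fixed. The vector $w^m(\tau)$ is obtained by finitely many substitutions, and

$$|\tau P_i(a)-\tau'P_i(b)|\le|a-b|+|\tau-\tau'|\,|b|.$$

Therefore $|w^m(\tau)-w^m(\tau')|\le C_m|\tau-\tau'|\,|w^0|$ for $\tau,\tau'\in[0,1]$.

Suppose that $\tau P$ is good and $|\tau-\tau'|\le\lambda^m/(4C_m)$. By (3.4), $|w^m(\tau')|\le\frac12\lambda^m|w^0|$ for every $w^0$. Iterating this bound shows that $\tau'P$ is good. The zero map is good, since for it $w^n=(-\beta)^nw^0$. We therefore reach $\tau=1$ in finitely many steps. ∎

We now take $\lambda=1$, $L_1=L$, $U_1=L^t$, and write $\alpha=2\psi$ with $|\psi|\le\pi/2$. Then

$$\frac{\omega(zL+L^t)}{z+\beta}=\frac{H(\psi)}{g},\qquad g=\cos\psi+ix\sin\psi,\qquad x=\frac{1-\beta}{1+\beta}. \tag{3.5}$$

For real $\mu$, define

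$$F_M(\psi,\mu)=\operatorname{Re}M(2\psi)-\mu\operatorname{Re}\big(M(2\psi)/g\big).$$

**Lemma 3.3 :** *Let $M$ be 1-admissible and $c>0$. Suppose that $F_M(\psi,\mu)\ge c\sin^2\psi$ whenever $|\psi|\le\pi/2$ and $\mu$ is an eigenvalue of $H(\psi)$. Then $R(A,\omega)<1$.*

**Proof :** For $\varepsilon>0$ the polynomial $M+\varepsilon$ is 1-admissible, and

$$F_{M+\varepsilon}=F_M+\varepsilon\big(1-\mu\operatorname{Re}(1/g)\big).$$

The last bracket is bounded. Near $\psi=0$ it has a positive lower bound, because $g=1$ at $\psi=0$ and the eigenvalues of $H(0)=J$ are less than $1$. For small $\varepsilon$ we thus have $F_{M+\varepsilon}\ge\eta>0$ at all the points considered. Since $H(\psi)$ is Hermitian, this is (3.1). We conclude by Lemma 3.2 and (2.5). ∎

### 3.3. Convergence up to 3/2

For $1<\omega\le2$ put

$$S(\omega)=\frac{\omega^2-3\omega+3}{\omega(\omega-1)}=\frac{1-\beta+\beta^2}{\omega\beta}=\frac{1+3x^2}{2(1-x)}. \tag{3.6}$$

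This function is strictly decreasing, with $S(3/2)=1$, $S(5/3)=7/10$ and $S(2)=1/2$. On $[1/2,1]$ its inverse is the function $\omega_*$ of (1.2).

**Theorem 3.1 :** *Suppose that $\sigma<1$, as is the case when $A$ is a Stieltjes matrix or is consistently ordered. Then $R(A,\omega)<1$ for $0<\omega\le3/2$. The same holds for $3/2<\omega\le5/3$ provided $\sigma<S(\omega)$.*

**Proof :** If $\omega\le1$, then $|g|\ge1$, and Lemma 3.3 applies with $M=1$.

Let $\omega\ge1$. For $a\ge0$ we use the 1-admissible polynomial

$$M_a(\alpha)=(1-e^{i\alpha})+a(1-e^{-2i\alpha}).$$

With $s=\sin\psi$ and $t=2\cos\psi$, we have

$$\operatorname{Re}M_a=2s^2(1+at^2),\qquad \operatorname{Im}M_a=-st(1+2a-at^2),\qquad \omega^2|g|^2=(1-\beta)^2+\beta t^2 .$$

It follows that

$$F_{M_a}(\psi,\mu)=\frac{2s^2\,Q(t,\mu)}{(1-\beta)^2+\beta t^2}, \tag{3.7}$$

where

$$Q(t,\mu)=(1+at^2)\big((1-\beta)^2+\beta t^2\big)-\omega\mu t\big(\beta-a(1-\beta)+at^2\big). \tag{3.8}$$

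Put $\mu_*=1$ if $\omega\le3/2$, and $\mu_*=S(\omega)$ otherwise. Lemma 3.4 below provides an $a>0$ such that $Q(t,\mu_*)\ge0$ for $|t|\le2$. Now $Q$ is affine in $\mu$, and $Q(t,-\mu)=Q(-t,\mu)$. For $|\mu|\le\sigma<\mu_*$ we therefore have

$$Q(t,\mu)\ge(1-\sigma/\mu_*)\,Q(t,0).$$

Hence $F_{M_a}\ge2(1-\sigma/\mu_*)s^2$, and Lemma 3.3 applies. ∎

**Lemma 3.4 :** (i) *If $1/2\le\beta\le2/3$ and*

$$a=\frac{\beta(3\beta-1-\beta^2)}{2-3\beta+\beta^2-\beta^3}, \tag{3.9}$$

*then $a>0$ and $Q(t,S(\omega))\ge0$ for all real $t$.*

(ii) *If $0\le\beta\le1/2$ and $a=1/5$, then $Q(t,1)\ge0$ for $|t|\le2$. The inequality is strict if $\beta<1/2$.*

**Proof :** (i) By (3.6), the polynomial $Q(\cdot,S(\omega))$ vanishes at $t=1$ for every $a$. Its derivative there is

$$3\beta-1-\beta^2-\frac a\beta\,(2-3\beta+\beta^2-\beta^3),$$

which is zero by (3.9). Comparing the coefficients of $t^4$, $t^3$ and $t^0$, we obtain

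$$Q(t,S(\omega))=(t-1)^2\Big(a\beta t^2+\frac{a(\beta^2+\beta-1)}{\beta}\,t+(1-\beta)^2\Big). \tag{3.10}$$

On $[1/2,2/3]$ the numerator in (3.9) is positive and increasing, and the denominator is positive and decreasing. Thus $a$ increases. Its values at $\beta=1/2,\ 3/5,\ 2/3$ are $1/5,\ 33/43,\ 5/2$.

The last factor in (3.10) is positive provided

$$a(\beta^2+\beta-1)^2<4\beta^3(1-\beta)^2 .$$

The left side is at most $1/16$ on $[1/2,3/5]$, and at most $5/162$ on $[3/5,2/3]$. The right side is at least $1/8$ on the whole interval. This proves (i).

(ii) Here $1/3\le x\le1$, and

$$\frac{Q(t,1)}{\omega^2}=\Big(1+\frac{t^2}5\Big)\Big(\frac{t^2}4+x^2\Big(1-\frac{t^2}4\Big)\Big)-\frac t2\Big[1+\frac{t^2}5-x\,\frac{7-t^2}5\Big].$$

At $x=1/3$, that is $\beta=1/2$, formula (3.10) shows that this equals

$$\tfrac1{45}(t-1)^2(2t^2-2t+5).$$

For $0\le t\le2$ the expression increases strictly with $x$, which settles that range.

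For $-2\le t<0$, the first product is at least $x^2$ and the square bracket is at least $1-7x/5$. If $x\le5/7$, the expression is therefore at least $x^2$. Otherwise it is at least $25/49-2/5>0$. ∎

### 3.4. The speed of convergence

**Theorem 3.2 :** *Let $1\le\omega<3/2$. There is $\sigma_0<1$, depending only on $\omega$, such that $\sigma_0\le\sigma<1$ implies*

$$R(A,\omega)\le1-\frac{2\omega(1-\sigma)}{2-\omega\sigma}. \tag{3.11}$$

*If moreover $A$ is consistently ordered, then $R(A,\omega)=\lambda_Y(\omega,\rho)$. In that case no nonlinearity has a larger convergence factor than $\phi=0$.*

**Proof :** (i) *Choice of $M$.* By (3.7) and Lemma 3.4 (ii), there is $c>0$ with $F_{M_{1/5}}(\psi,\pm1)\ge2c\sin^2\psi$. Also

$$1-|\operatorname{Re}(1/g)|\ge1-|g|^{-2}\ge-9\sin^2\psi .$$

Hence $M=M_{1/5}+\varepsilon$, with $\varepsilon=c/9$, satisfies

$$\operatorname{Re}M-|\operatorname{Re}(M/g)|\ge c\sin^2\psi. \tag{3.12}$$

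This $M$ is $\lambda$-admissible for all $\lambda$ close to $1$.

(ii) *Reduction to one frequency.* We shall apply Lemma 3.2 with matrices such that

$$zL_1+U_1=\nu_1e^{i\alpha}L+\nu_2L^t,\qquad \nu_1,\nu_2>0 .$$

For a unit vector $y$, the numbers $(Ly,y)$ and $(L^ty,y)$ are conjugate and have modulus at most $\sigma/2$. The left side of (3.1) is therefore at least

$$\Gamma(\alpha)=\operatorname{Re}M-\frac{\omega\sigma}2\,\big|\nu_1e^{i\alpha}W+\nu_2\overline W\big|,\qquad W=\frac{M(\alpha)}{\lambda e^{i\alpha}+\beta}.$$

The function $\Gamma$ is even in $\alpha$. When $(\sigma,\lambda,\nu_1,\nu_2)=(1,1,1,1)$, it equals the left side of (3.12). For these values, then, $\Gamma(0)=0$ and $\Gamma(\alpha)\ge c\sin^2(\alpha/2)$. The quantity under the modulus is nonzero at $\alpha=0$. Thus $\Gamma$ is smooth there in all its arguments, and $\Gamma''(0)>0$.

By continuity there is $\alpha_0>0$ such that, for parameters near $(1,1,1,1)$, the function $\Gamma$ is convex on $[-\alpha_0,\alpha_0]$ and positive on the rest of $[-\pi,\pi]$. Being even, it is positive everywhere as soon as $\Gamma(0)>0$. This last condition reads

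$$2(\lambda+\beta)>\omega\sigma(\nu_1+\nu_2). \tag{3.13}$$

(iii) *Conclusion.* For (2.4) we have $(\nu_1,\nu_2)=(\lambda,1)$. Then (3.13) says that $\lambda$ exceeds the right side of (3.11). That bound tends to $1$ as $\sigma\to1$, so for $\sigma$ close to $1$ step (ii) applies to every $\lambda$ between it and $1$. Lemma 3.2 and (2.5) give (3.11).

If $A$ is consistently ordered, multiply $v^n$ and $w^n$ by $\operatorname{diag}(\lambda^{-\gamma_j/2})$. By (a) we obtain (3.2) with $L_1=\lambda^{-1/2}L$ and $U_1=\lambda^{1/2}L^t$. Now $\nu_1=\nu_2=\sqrt\lambda$, and (3.13) becomes $\lambda+\beta>\omega\rho\sqrt\lambda$. This holds for $\lambda>\lambda_Y$, and $\lambda_Y\to1$ as $\rho\to1$. Hence $R\le\lambda_Y$ for $\rho$ close to $1$. The choice $\phi=0$ gives the opposite inequality. ∎

### 3.5. General matrices and finite elements

**Theorem 3.3 :** *Let $A$ be symmetric positive definite. Then $R(A,\omega)<1$ in each of the following cases:*

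(i) *$0<\omega\le1+1/(2N+2)$;*

(ii) *$0<\omega\le4/3$, and $A=\sum_TA_T$, where each $A_T$ is symmetric positive semidefinite and involves at most three unknowns.*

**Proof :** For $\omega\le1$ take $M=(1-e^{i\alpha})-\beta(1-e^{-i\alpha})$, which is 1-admissible. Then $M/g=-2i\omega\sin\psi$, so $F_M=2(1-\beta)\sin^2\psi$ and Lemma 3.3 applies.

For $\omega>1$ take $a=0$ in (3.7). By compactness it suffices to show that

$$\omega\beta t\mu<(1-\beta)^2+\beta t^2,\qquad t=2\cos\psi, \tag{3.14}$$

for all $|\psi|\le\pi/2$ and all eigenvalues $\mu$ of $H(\psi)$. This is clear when $t=0$, so let $t>0$.

(i) The entries of $L$ have modulus at most $1$, so $\mu\le N-1$. The left side of (3.14) is then at most $(1+\beta)(1-4\beta)$, which is less than $(1-\beta)^2$.

(ii) Form $H_T(\psi)$ from $A_T$ as $H(\psi)$ was formed from $A$, after discarding zero rows and columns. Pad it with zeros to order $3$. Its characteristic polynomial is

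$$\mu^3-(l_1^2+l_2^2+l_3^2)\,\mu-2l_1l_2l_3\cos\psi,\qquad |l_k|\le1 .$$

If $l_1l_2l_3\ge0$, this is at least its value for $\psi=0$, which is positive for $\mu>1$ because $A_T$ is semidefinite. If $l_1l_2l_3<0$, it is positive for $\mu\ge\sqrt3$. Thus the eigenvalues of each $H_T(\psi)$ are less than $\sqrt3$.

Let $\Lambda_T$ be the diagonal of $A_T$. We have

$$\Lambda^{1/2}H\Lambda^{1/2}=\sum_T\Lambda_T^{1/2}H_T\Lambda_T^{1/2},\qquad \Lambda=\sum_T\Lambda_T .$$

Hence the eigenvalues of $H(\psi)$ are also less than $\sqrt3$. Finally, for $\beta\le1/3$,

$$(1-\beta)^2+\beta t^2\ge2(1-\beta)\sqrt\beta\,t\ge\sqrt3\,\omega\beta t,$$

which proves (3.14). ∎

**Remark 3.1 :** Case (ii) covers the finite element problem $(P_h)$ of CHAN-GLOWINSKI [1] for a symmetric diffusion operator, on any triangulation and in any ordering. For the Laplacian on a triangulation without obtuse angles, $A$ is a Stieltjes matrix and Theorem 3.1 applies.

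## 4. - PERIODIC ORBITS. OPTIMALITY OF THE RESULTS

### 4.1. An example

**Example 4.1 :** Take $\omega=5/3$, $D=I$, and

$$A=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad f=\begin{pmatrix}24\\24\end{pmatrix},\qquad \phi(t)=\min(t/3,\,25t).$$

Then $G_i(15)=80$, $G_i(-2)=-60$ and $G_i(0)=0$. Substitution in (2.3) gives the cycle

$$(0,15)\to(-2,0)\to(15,-2)\to(0,15).$$

### 4.2. A general construction

In the rest of Section 4 we put $\zeta=e^{i\pi/3}$ and $z=\zeta^2$. We use (3.5) at $\psi=\pi/3$, where $g=(1+i\sqrt3\,x)/2$. A *three-cycle* is a nonconstant orbit of period three.

**Lemma 4.1 :** *Let $1<\omega<2$. Suppose that $H(\pi/3)y=\mu y$, where $y\neq0$, every $y_j^3$ is real, and $\mu>S(\omega)$. Then for each $D$ there are $f$ and a strictly increasing, globally Lipschitz $\phi\in C^\infty(\mathbb R)$, with $\phi(0)=0$, for which both algorithms have an attracting three-cycle.*

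**Proof :** (i) *A periodic solution of the linear relation.* Put $\kappa=\mu/g-1$. Then $\operatorname{Im}\kappa<0$, and by (3.6)

$$\operatorname{Im}(\zeta\kappa)=\frac{\sqrt3}{2}\Big(\frac{\mu}{S(\omega)}-1\Big)>0 .$$

Hence $-\pi/3<\arg\kappa<0$. Choose $\chi$ such that both $\chi$ and $\chi+\arg\kappa$ lie in $(0,\pi/3)$, and define

$$v^n=\operatorname{Re}(z^ne^{i\chi}y),\qquad p^n=\operatorname{Re}(z^n\kappa e^{i\chi}y),\qquad w^n=v^n+p^n .$$

By (3.5), we have $w^{n+1}+\beta w^n=\omega(Lv^{n+1}+L^tv^n)$.

(ii) *Monotonicity.* For a complex $\xi\neq0$, two of the numbers $\operatorname{Re}(z^n\xi)$, $n=0,1,2$, can coincide only if $\arg\xi$ is a multiple of $\pi/3$. Their order is therefore strict and constant in each of the six open sectors bounded by these directions.

If $y_j\ne0$, then $\arg y_j$ is a multiple of $\pi/3$. Thus $e^{i\chi}y_j$ and $\kappa e^{i\chi}y_j$ lie in the same open sector, and the triples $(v_j^n)_n$ and $(p_j^n)_n$ have the same strict order. If $y_j=0$, both triples vanish.

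(iii) *Choice of $\phi$ and $f$.* Let $c_j=jK$, with $K$ large. The origin and the points

$$\big(c_j+a_{jj}^{-1/2}v_j^n,\ \ c_j+d_j^{-1}a_{jj}^{1/2}p_j^n\big),\qquad 1\le j\le N,\quad n=0,1,2,$$

form the graph of a strictly increasing function on a finite set. Extend it to a smooth, strictly increasing, Lipschitz $\phi$ which has slope $1$ near each of these points. Put $f=(A+D)c$. By (i), the sequence $u^n=c+\Lambda^{-1/2}v^n$ is a three-cycle of Algorithm 2. Proposition 2.1 (ii) gives one for Algorithm 1.

(iv) *Attraction.* Near each point of its cycle, a sweep of either algorithm is an affine map. Its linear part is the overrelaxation matrix of $A+D$. By the Ostrowski-Reich theorem, this matrix has spectral radius less than $1$. ∎

### 4.3. The exact threshold. On the choice of ω

**Theorem 4.1 :** *Let $A$ be consistently ordered, with $\rho\ge7/10$.*

(i) *If $0<\omega<\omega_*(\rho)$, then $\omega$ is robust for $A$, and $R(A,\omega)<1$.*

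(ii) *If $\omega_*(\rho)<\omega<2$, then for each $D$ there are $f$ and a smooth increasing $\phi$ for which both algorithms have an attracting three-cycle.*

**Proof :** Since $\omega_*(\rho)\le5/3$, part (i) follows from Theorem 3.1 and Proposition 2.2.

For (ii), let $e$ be a real eigenvector of $J$ for the eigenvalue $\rho$. By (2.6), the vector with components $y_j=\zeta^{\gamma_j}e_j$ satisfies $H(\pi/3)y=\rho y$. Each $y_j^3$ is real and $\rho>S(\omega)$, so Lemma 4.1 applies. ∎

**Corollary 4.1 :** *A parameter $\omega\in(0,2)$ is robust for all Stieltjes matrices if and only if $\omega\le3/2$. For the consistently ordered five-point Laplacian on the unit square, with $h=1/k$, Young's parameter $\omega_b$ is robust if and only if $k\le9$.*

**Proof :** For this matrix $\rho=\cos(\pi/k)$, so $\omega_*(\rho)\to3/2$ as $k\to\infty$. Together with Theorem 3.1, this proves the first statement.

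For $k\le9$ we have $\omega_b<1.491$. For $k=10$ we have $\omega_b>1.527$ and $\omega_*<1.520$. As $k$ increases, $\omega_b$ increases and $\omega_*$ decreases. ∎

**Corollary 4.2 :** *Along any sequence of consistently ordered matrices with $\rho\to1$,*

$$\sup_{0<\omega<2}\ \frac{1-R(A,\omega)}{1-R(A,1)}\longrightarrow3 .$$

**Proof :** By (2.7), uniformly for $\omega$ in compact subsets of $(0,2)$,

$$1-\lambda_Y(\omega,\rho)\sim\frac{2\omega}{2-\omega}\,(1-\rho).$$

By Theorem 3.2, the quotient tends to $\omega/(2-\omega)$ for each fixed $\omega\in[1,3/2)$. The lower limit of the supremum is therefore at least $3$.

For $\omega>\omega_*(\rho)$ we have $R\ge1$. For $\omega\le\omega_*(\rho)$ and $\rho$ close to $1$, the choice $\phi=0$ gives $R\ge\lambda_Y(\omega_*(\rho),\rho)$. Since $\omega_*(\rho)\to3/2$, the upper limit is at most $3$. ∎

### 4.4. General positive definite matrices

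The next result shows that Theorem 3.3 (i) has the right order in $N$.

**Theorem 4.2 :** *Let $N\ge8$. There is a symmetric positive definite matrix of order $N$ for which the conclusion of Lemma 4.1 holds whenever $1+5/(N-2)\le\omega<2$. Consequently, $\omega\in(0,2)$ is robust for all symmetric positive definite matrices if and only if $\omega\le1$.*

**Proof :** Choose $m\in\{N-2,N-1,N\}$ with $m\equiv1\pmod3$. We construct a matrix of order $m$, to be completed by an identity block. Put

$$\delta=\frac{2\pi}{3m},\qquad \vartheta=\frac{2\pi}3+2\delta,\qquad A=(1-\tau)I+\tau\big(\cos((j-k)\vartheta)\big)_{j,k},\qquad 0<\tau<1 .$$

The cosine matrix is a Gram matrix of unit vectors, so $A$ is positive definite with unit diagonal. It is circulant because $m\vartheta\in2\pi\mathbb Z$.

Take $y_j=z^j$. In row $j$ of $H(\pi/3)y$, put $q=j-k$ for $k<j$, and $q=j-k+m$ for $k>j$. Since $z^m=\zeta^2$, we obtain $H(\pi/3)y=\mu y$ with

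$$\mu=-\tau\zeta\sum_{q=1}^{m-1}\cos(q\vartheta)\,z^{-q}.$$

For $\theta=2\pi/3\pm\vartheta$ we have $e^{im\theta}=\zeta^2$, and summing a geometric series gives

$$\zeta\sum_{q=1}^{m-1}e^{-iq\theta}=\frac{\sqrt3}2\cot\frac\theta2-\frac12 .$$

Therefore

$$\mu=\tau\Big[\frac12+\frac{\sqrt3}4\Big(\cot\delta+\cot\Big(\frac\pi3-\delta\Big)\Big)\Big].$$

Since $\cot\delta\ge1/\delta-\delta/2$ and $\delta\le\pi/6$, the square bracket exceeds $3\sqrt3\,m/(8\pi)$, which exceeds $m/5$. Choose $\tau$ so close to $1$ that $\mu>m/5$. For the stated values of $\omega$ we then have $\mu>1/\beta>S(\omega)$, and Lemma 4.1 applies. The last assertion follows with Theorem 3.3 (i). ∎

### 4.5. Power nonlinearities

So far $\phi$ has been chosen to fit the cycle. We now fix it in advance, as in the test problem of CHAN-GLOWINSKI [1, Sec. 6.1].

**Theorem 4.3 :** *Let $\phi(t)=\operatorname{sgn}(t)|t|^\ell$, with $\ell>0$ and $\ell\ne1$. There is $\omega_\ell<2$, independent of the mesh, with the following property. Let $A$ be the consistently ordered five-point Laplacian on the unit square with $h\le1/4$, and let $D=I$. For every $\omega\in(\omega_\ell,2)$ there is a vector $f$ for which both algorithms have a three-cycle. In particular, this applies to $\omega=\omega_b$ on all sufficiently fine grids.*

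**Proof :** Multiply the equations by $h^2/4$ and rescale the unknown. Since $\ell\ne1$, we may thus assume that $D=I$ and $A=I-J$, where $J$ is one quarter of the adjacency matrix of the grid. Then $\|J\|\le1$. All constants below depend only on $\ell$.

(i) *Choice of the mean values.* Fix a square block $\mathcal B$ of $3\times3$ nodes. Let $J_{\mathcal B}$ be obtained from $J$ by setting to zero the rows and columns outside $\mathcal B$. Its largest eigenvalue is $1/\sqrt2$, and the others are at most $1/(2\sqrt2)$.

Let $\Theta=\operatorname{diag}(\theta_j)$, with $\theta_j=\theta>0$ on $\mathcal B$ and $\theta_j=1/100$ elsewhere, where $1/2\le\theta^2\le9/10$. Put $T=\Theta J\Theta$. Then $\|T-\theta^2J_{\mathcal B}\|\le1/50$. By continuity we can choose $\theta$ so that the largest eigenvalue of $T$ is $1/2$. The other eigenvalues are then less than $2/5$.

Let $e\ge0$ be the corresponding unit eigenvector. Since $e=2Te$, its restriction to the complement of $\mathcal B$ has norm at most $1/50$. Hence some component of $e$ is at least $1/4$.

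The derivative $\phi'$ is even and maps $(0,\infty)$ onto itself, while $\phi''$ is odd and nonzero away from $0$. We can therefore choose $c_j\ne0$ with

$$1+\phi'(c_j)=\theta_j^{-2},\qquad (-1)^{\gamma_j}\phi''(c_j)>0 .$$

The $|c_j|$ lie in a fixed compact subset of $(0,\infty)$. Consequently the numbers

$$b_j=\tfrac14\theta_j^3\,|\phi''(c_j)|,\qquad b=\sum_jb_je_j^3$$

are bounded above and below by positive constants.

(ii) *The equation for the cycle.* Put $\varepsilon=\sqrt3\,x/2$. Then $g=\frac12+i\varepsilon$, and $\varepsilon\to0$ as $\omega\to2$. With $E=\operatorname{diag}(\zeta^{\gamma_j})$, we look for an orbit of the form

$$u^n=c+\varepsilon\operatorname{Re}(z^nE\Theta Y),\qquad Y\in\mathbb C^N .$$

By periodicity, $u^n+\phi(u^n)=c'+\operatorname{Re}(z^nEW)$ for unique $c'\in\mathbb R^N$ and $W\in\mathbb C^N$. By (2.6) and (3.5), equation (2.3) holds with $f=c'-Jc$ provided

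$$gW=\varepsilon J\Theta Y. \tag{4.1}$$

We have $2(\operatorname{Re}z^n\xi)^2=|\xi|^2+\operatorname{Re}(z^n\bar\xi^{\,2})$ for every complex $\xi$. Taylor's formula therefore gives

$$\varepsilon^{-1}\theta_jW_j=Y_j+\varepsilon b_j\overline{Y_j}^{\,2}+O(\varepsilon^2|Y_j|^3),$$

where the real derivative of the remainder is $O(\varepsilon^2|Y_j|^2)$. Thus (4.1) becomes

$$(T-\tfrac12I)Y=\varepsilon\,\mathcal G_\varepsilon(Y),\qquad \mathcal G_0(Y)_j=iY_j+\tfrac12b_j\overline{Y_j}^{\,2}. \tag{4.2}$$

On each fixed Euclidean ball, $\mathcal G_\varepsilon-\mathcal G_0=O(\varepsilon)$ in the $C^1$ norm, uniformly in $N$.

(iii) *Solution of (4.2).* Let $\Pi$ be the orthogonal projection onto $\mathbb Ce$. Let $V$ be the inverse of $T-\frac12I$ on $e^\perp$, so that $\|V\|\le10$. For $\varepsilon>0$, equation (4.2) is equivalent to

$$\mathcal F_\varepsilon(Y):=\Pi\mathcal G_\varepsilon(Y)+(I-\Pi)Y-\varepsilon V(I-\Pi)\mathcal G_\varepsilon(Y)=0 .$$

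The vector $Y_0=-(2i/b)\,e$ satisfies $\mathcal F_0(Y_0)=0$. The real derivative $\mathcal F_0'(Y_0)$ is block triangular and uniformly bounded. Its diagonal blocks are the identity on $e^\perp$ and the map $\xi\mapsto i\xi+2i\bar\xi$ on $\mathbb Ce$. Since $|i\xi+2i\bar\xi|\ge|\xi|$, its inverse is also uniformly bounded.

Moreover $\mathcal F_0'$ is uniformly Lipschitz, and $\mathcal F_\varepsilon-\mathcal F_0=O(\varepsilon)$ in $C^1$ near $Y_0$. For $\varepsilon$ below a constant, the map

$$Y\mapsto Y-\mathcal F_0'(Y_0)^{-1}\mathcal F_\varepsilon(Y)$$

is therefore a contraction of a small fixed ball about $Y_0$ which does not contain $0$. Its fixed point gives a three-cycle of Algorithm 2, and Proposition 2.1 (ii) gives one for Algorithm 1. ∎

**Remark 4.1 :** In Theorem 4.3 the vector $f$ depends on $h$ and $\omega$, and we do not claim that the cycle attracts.

## 5. - COMMENTS AND CONCLUSION

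### 5.1. Further remarks

**Remark 5.1 :** Theorem 3.1 also holds for the block form of Algorithm 1, with $\Lambda$ the block diagonal of $A$. The blocks of $P$ are then proximal maps of convex functions. Such maps are nonexpansive, satisfy (b), and remain proximal maps after multiplication by $\tau\in[0,1]$. The proof uses nothing else about $P$.

With two blocks, (2.6) always holds, so that $\sigma=\rho<1$. For symmetric $A$, the inner iteration (5.7), (5.8) of the augmented Lagrangian method in CHAN-GLOWINSKI [1] may therefore be overrelaxed with any $\omega\le3/2$.

**Remark 5.2 :** The projected method of CRYER [1] overrelaxes before imposing the constraint. It is a different iteration, and Section 4 does not apply to it.

**Remark 5.3 :** We have not decided the single value $\omega=\omega_*(\rho)$, nor found the exact threshold when $\rho<7/10$. Nonsymmetric matrices are not treated. For a particular $\phi$ and starting vector, a parameter above the threshold may still converge, and may do so faster.

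### 5.2. Conclusion

For convergence from every starting vector and for every continuous nondecreasing $\phi$, both algorithms behave as follows.

(i) Over all symmetric positive definite matrices, the exact range is $0<\omega\le1$.

(ii) Over all Stieltjes matrices, or all consistently ordered symmetric positive definite matrices, the exact range is $0<\omega\le3/2$.

(iii) For consistently ordered matrices with $\rho\to1$, the best fixed parameter improves the worst-case rate of Gauss-Seidel by a factor tending to $3$.
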